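# Quantum Algorithms and Lower Bounds for Quadratic Finite Sums with Nonconvex Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhang, Fang, Wang and Li (2024) used quantum variance reduction to minimize an average of $n$ smooth convex functions on $\mathbb R^d$ below the classical rate $\sqrt{n\kappa}$, where $\kappa$ is the condition number. We show that this cannot be extended to sums in which only the average is convex. At inverse-polynomial accuracy, such sums require $\tilde\Omega(n+\min\{\sqrt{n\kappa},nd\})$ quantum gradient queries in every dimension, even for quadratics.

For quadratics we also give tight bounds. Suppose the component Hessians lie between $-H$ and $H$ for a known matrix $H$, and the regularizer is $\mu$-strongly convex. The worst-case query complexity over $\operatorname{tr}H\le\tau$ is
$$\tilde\Theta\big(n+\min\{n^{2/3}(\tau/\mu)^{1/3},\,nd\}\big).$$
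Under ordinary smoothness, our bounds locate at $\kappa\approx nd^2$ the point where reading the whole input becomes optimal.

The algorithm rests on an improvement of quantum variance reduction itself. For quadratic components, $r$ gradient differences can be estimated to error $\delta$, relative to the smoothness bound, with $\tilde O(\sqrt{rd}/\delta)$ queries. Separate mean estimations cost $\tilde O(r\sqrt d/\delta)$. We prove that the best of this method, sampling and exact summation is optimal up to logarithms.

## 1 Introduction

Many learning problems ask for an approximate minimizer of
$$F(x)=f(x)+\psi(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where the components $f_i\colon\mathbb R^d\to\mathbb R$ are $\ell$-smooth and $\psi$ is a known $\mu$-strongly convex function. Write $\kappa=\ell/\mu$. In some applications $f$ is convex although the $f_i$ are not. The standard example is principal component analysis by shift-and-invert, whose components are quadratics with Hessians $\lambda I-a_ia_i^\top$ (Garber et al., 2016; see also Shalev-Shwartz, 2016).

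Classical variance reduction uses $\tilde O(n+\sqrt{n\kappa})$ gradients when every component is convex (Allen-Zhu, 2017). It uses $\tilde O(n+n^{3/4}\sqrt\kappa)$ when only $f$ is convex (Allen-Zhu, 2018). For a single quadratic with Hessian trace $\tau$, Liu et al. (2023) obtained the optimal classical rate $(\tau/\mu)^{1/3}$.

The quantum problem was introduced by Zhang et al. (2024). For convex components they proved the upper bound
$$\tilde O\big(n+\sqrt d+\sqrt\kappa\,(n^{1/3}d^{1/3}+n^{-2/3}d^{5/6})\big)\tag{2}$$
and, in high dimension, the lower bound $\tilde\Omega(n+n^{3/4}\kappa^{1/4})$. Senge (2026, §10.31.1) reports that the speedup for smooth convex components disappears in high dimension. Neither lower bound covers the regime $d<\sqrt n$, in which (2) improves on $\sqrt{n\kappa}$. For $n=1$, Childs (2026) and Augustino et al. (2026) proved lower bounds linear or nearly linear in $d$, the latter in the form $\Omega(\min\{\sqrt\kappa,d\})$.

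**Contributions.** We ask how far the approach behind (2) can go. Does its rate survive when the components are nonconvex? Is its variance reduction step optimal? We use the oracle of Zhang et al.

**Definition 1 (Quantum finite-sum oracle).** The oracle acts by $O_F|x\rangle|i\rangle|z\rangle=|x\rangle|i\rangle|z\oplus\nabla f_i(x)\rangle$, with vectors encoded in binary.

**Quadratic finite sums.** Our first problem allows the smoothness bound to depend on the direction.

**Problem 1 (Quadratic finite sum with convex average).** We are given $\epsilon,\Delta>0$, a $\mu$-strongly convex $\psi$, and a matrix $H\succeq0$ with eigenvalues $h_1\ge\dots\ge h_d$. We have oracle access to $f_i(x)=\frac12x^\top A_ix-b_i^\top x$, where
$$-H\preceq A_i\preceq H,\qquad A:=\frac1n\sum_iA_i\succeq0,\qquad F(0)-F^*\le\Delta .$$
The task is to output $x$ with $F(x)-F^*\le\epsilon$, with probability at least $2/3$.

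Ordinary $\ell$-smoothness is the case $H=\ell I$. The whole input can be read with $n(d+1)$ queries.

**Theorem 1 (Summary of Theorems 4 and 5).** *There is a constant $C$ such that the following hold for Problem 1 and every $k\in[d]$.*

- *If $\sum_{j>k}h_j\le n\mu k^3$, then $\tilde O(nk)$ quantum queries suffice.*
- *If $kh_k\ge Cn\mu k^3\sqrt{\log 2n}$ and $\epsilon\le\Delta/(Ck^2)$, then $\Omega(nk/\log 2k)$ quantum queries are necessary.*

**Corollary 1.** *Let $\epsilon\le\Delta/(Cd^2)$. The quantum query complexity of Problem 1 is:*

1. *$\tilde\Theta\big(n+\min\{n^{2/3}(\tau/\mu)^{1/3},nd\}\big)$ in the worst case over $\operatorname{tr}H\le\tau$;*
2. *$\tilde\Theta\big(n+n\min\{(\kappa/n)^{1/(a+2)},d\}\big)$ when $h_j=\ell j^{-a}$, for each fixed $a\ge1$;*
3. *between $\tilde\Omega(n+\min\{\sqrt{n\kappa},nd\})$ and $\tilde O(n+\min\{n^{2/3}(d\kappa)^{1/3},nd\})$ when $H=\ell I$.*

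Item 3 shows that (2) is false without convex components. At $d=n^{1/4}$ and $\kappa=nd^2$, it would give $\tilde O(n^{7/6})$ queries, whereas $\tilde\Omega(n^{5/4})$ are needed. The two bounds in item 3 do not match for all $\kappa$, but both reach $nd$ at $\kappa=nd^2$.

**Table 1.** Bounds for Problem 1, with logarithms omitted. Every entry is capped at $nd$.

| | Smoothness | Queries |
|---|---|---|
| Classical upper bound (Allen-Zhu, 2018) | $H=\ell I$ | $n+n^{3/4}\sqrt\kappa$ |
| Quantum lower bound (Augustino et al., 2026) | $H=\ell I$ | $\min\{\sqrt\kappa,d\}$ |
| Quantum upper bound (**this work**) | $H=\ell I$ | $n+n^{2/3}(d\kappa)^{1/3}$ |
| Quantum lower bound (**this work**) | $H=\ell I$ | $n+\sqrt{n\kappa}$ |
| Matching quantum bounds (**this work**) | $\operatorname{tr}H\le\tau$ | $n+n^{2/3}(\tau/\mu)^{1/3}$ |

**Batched variance reduction.** The quantum step behind (2) is a subroutine called QVRG. It estimates $\nabla f(x)-\nabla f(x_{\rm ref})$ to error $\delta\ell\|x-x_{\rm ref}\|$ with $\tilde O(\sqrt d/\delta)$ queries. The next problem asks for this accuracy in $r$ directions at once.

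**Problem 2 (Batched variance reduction).** The components are quadratics with $\|A_i\|\le\ell$. Given $V\in\mathbb R^{d\times r}$ with orthonormal columns, output $Y$ with $\|Y-AV\|\le\delta\ell$, with probability at least $2/3$.

**Theorem 2 (Summary of Theorems 3 and 6).** *For $d\ge2$ and $\delta$ below an absolute constant, Problem 2 has quantum query complexity*
$$\tilde\Theta\big(\min\{\sqrt{rd}/\delta,\ r/\delta^2,\ nr\}\big).$$
*The lower bound holds even for convex components.*

The case $r=1$ is the mean estimation bound of Cornelissen, Hamoudi and Jerbi (2022), which gives no speedup once $d\ge n$. Batching does help in that regime. For example, at $n=d$ and $\kappa=d^{5/2}$ we solve Problem 1 with $\tilde O(d^{11/6})$ queries, while the classical bound in Table 1 is $d^2$.

**Techniques.** Following Jordan (2005) and Cornelissen et al. (2022), we estimate a mean matrix by writing its inner product with a random matrix into a phase. Independent entrywise errors then give a good operator-norm bound, as in the tomography method of van Apeldoorn et al. (2023).

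The inner product is the trace of an $r\times r$ matrix, so computing it directly takes $r$ gradients. We obtain it instead as the ground-state phase of $r$ harmonic oscillators. This step is a short consequence of the standard factorization of a rotation into three shears, used for quantum simulation by Jain et al. (2025) among others. The estimated Hessian then serves as a preconditioner, in the spirit of Shamir, Srebro and Zhang (2014).

For the lower bound on Problem 1, we split a Wishart matrix, the classical hard instance of Braverman et al. (2020), into $n$ noisy shares. A construction of Belovs and Yolcu (2023) lets us assume that one share is rarely queried. The other shares still reveal a noisy copy of the matrix. For a tight bound, the noise in this copy can exceed the signal by only a constant factor. We extend the determinantal witness method of Childs and Augustino et al. to tolerate such a hint, using polynomial interpolation between derivatives of the signal and derivatives of the noise.

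The lower bound on Problem 2 follows from an uncertainty inequality with clipped singular values.

**Open questions.**

- What is the complexity of Problem 1 for $H=\ell I$ and $n/d<\kappa<nd^2$? Our bounds differ there by a factor of up to $d^{1/3}$.
- Can the upper bounds be extended to nonquadratic components, or to unknown $H$?
- We count only queries. What is the best gate complexity for Problem 2?

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle M,X\rangle=\operatorname{tr}M^\top X$. The imaginary unit is $\mathrm i$, and logarithms are natural. Tildes hide polylogarithmic factors in $n,d,\Delta/\epsilon,1/\delta$ and inverse failure probabilities.

A $p\times r$ standard Gaussian matrix satisfies
$$\Pr[\|G\|>\sqrt p+\sqrt r+t]\le e^{-t^2/2}\tag{3}$$
(Vershynin, 2012). A *GOE matrix* is $Z=(G+G^\top)/2$ for a square $G$. For symmetric $\Lambda$ it satisfies $\mathbb Ee^{\mathrm i\langle\Lambda,Z\rangle}=e^{-\|\Lambda\|_F^2/2}$.

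**Query model.** An algorithm chooses any finite precision in advance. Operations between queries are free.

We describe our algorithms with registers in $L^2(\mathbb R^m)$. Their coherent queries serve only to apply phases that depend continuously on the register contents and on the $A_i$. Evaluating these phases on finer and wider grids gives operators that converge strongly to the ideal ones, uniformly over the compact set of admissible $A_i$. We therefore ignore rounding in algorithms and reductions.

Our lower bounds allow more general *product queries*. Such a query is controlled by a label from a finite set, which specifies an index $i$ and a vector $v$. It XORs a Borel function of the label and $A_iv$ into a finite register. Expanding over the labels at each query gives the following fact.

**Fact 1.** *After $T$ product queries, the state is a finite sum of bounded Borel functions of the input, each depending only on $T$ fixed products $A_iv$.*

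**Phase and probability oracles.** A phase oracle for a function $p$ multiplies $|x\rangle$ by $e^{\mathrm ip(x)}$. A probability oracle, controlled on $x$, prepares a state whose flag qubit is $1$ with probability $p(x)$.

**Lemma 1 (Gilyén, Arunachalam and Wiebe, 2019).** *For $p$ with values in $[1/4,3/4]$, either oracle can be implemented to error $\eta$ using $O(\log(1/\eta))$ controlled calls to the other and its inverse.*

## 3 Quantum Algorithms

### 3.1 Batched variance reduction

**Lemma 2.** *Let $B\in\mathbb R^{r\times r}$ be symmetric with $\|B\|\le1/2$, and let $\phi_0(x)=\pi^{-r/4}e^{-\|x\|^2/2}$. A fixed circuit using $O(\log(2r/\eta))$ coherent products with $B$ maps $\phi_0$ to within distance $\eta$ of $e^{\mathrm i\operatorname{tr}B}\phi_0$.*

The proof is in Appendix A.

**Algorithm 1 (Batched QVRG).** The input is $X_1,\dots,X_n\in\mathbb R^{p\times r}$ with mean $X$. The parameters are $\lambda>0$ and an integer $t$.

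1. Prepare the state with amplitude proportional to $e^{-\|M\|_F^2/4}$ on $M\in\mathbb R^{p\times r}$.
2. Apply the phase $e^{\mathrm i\langle M,X\rangle/\lambda}$ a total of $t$ times, using Lemmas 1 and 2.
3. Apply the Fourier transform and measure. Return $\lambda/t$ times the outcome.

**Theorem 3.** *Suppose $\|X_i\|\le1$ for all $i$, and let $\delta,\eta\in(0,1)$. One can estimate $X$ to operator-norm error $\delta$, with probability at least $1-\eta$, using $\tilde O(\sqrt{pr}/\delta)$ coherent products with the $X_i$ and $X_i^\top$.*

*Proof.* Transposing if necessary, assume $r\le p$. Put $\lambda=C\sqrt{r\log(2n/\eta)}$ for a large constant $C$, and define
$$B_i(M)=\frac{M^\top X_i+X_i^\top M}{2\lambda},\qquad \theta_i(M)=\operatorname{tr}B_i(M)=\frac{\langle M,X_i\rangle}\lambda .$$
A product with $B_i(M)$ costs one product with $X_i$ and one with $X_i^\top$.

In the state of step 1, $M$ is standard Gaussian. Let $U_i$ have $r$ orthonormal columns whose span contains the range of $X_i$. Then $\|M^\top X_i\|\le\|M^\top U_i\|$, and $M^\top U_i$ is an $r\times r$ standard Gaussian matrix. Also, $\langle M,X_i\rangle$ is a centered Gaussian of variance at most $r$. By (3) and a union bound, outside a set of $M$ of probability $(\eta/10)^2$,
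$$\|B_i(M)\|\le1/2\quad\text{and}\quad|\theta_i(M)|\le1/4\qquad\text{for all }i.$$

For these $M$, Lemma 2 gives a phase oracle for $1/2+\theta_i(M)$. Convert it into a probability oracle by Lemma 1, and run that on the uniform superposition over $i$. The result is a probability oracle for $1/2+\langle M,X\rangle/\lambda$. Converting back gives the phase required in step 2, up to a known constant phase.

Implement each of the $t$ repetitions to error $\eta/(10t)$. This costs $t\cdot\mathrm{polylog}(rt/\eta)$ products in total. The circuit is unitary and controlled by $M$, so the exceptional set contributes at most $\eta/5$ to the final state error.

For the ideal state, the outcome in step 3 is $tX/\lambda+G/2$ with $G$ standard Gaussian. The estimation error is $\lambda\|G\|/(2t)$. By (3), it is at most $\delta$ with probability $1-\eta/2$ for some $t=O\big(\lambda\sqrt{p+\log(2/\eta)}/\delta\big)$. ∎

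Taking $X_i=A_iV/\ell$ gives the first upper bound in Theorem 2, since $A_iv=\nabla f_i(v)-\nabla f_i(0)$. For the second, average $O(\delta^{-2}\log 2d)$ randomly chosen $X_i$ and apply the matrix Bernstein inequality (Tropp, 2012). For the third, read every $X_i$.

### 3.2 Quadratic finite sums

**Algorithm 2.** The parameter is $k\in[d]$. Work in an eigenbasis of $H$.

1. Read the first $k$ columns, and hence rows, of $A$ exactly.
2. Estimate the remaining blocks by Algorithm 1, obtaining a symmetric $\hat A$ with $\|\hat A-A\|\le\mu k^2$.
3. Run accelerated proximal gradient descent with exact gradients, in the norm defined by $P=\hat A+\mu(k^2+1)I$.

**Theorem 4.** *If $\tau_k:=\sum_{j>k}h_j\le n\mu k^3$, then Algorithm 2 solves Problem 1 with $\tilde O(nk)$ queries.*

*Proof.* Step 1 costs $n(k+1)$ queries.

For step 2, split the remaining indices into $J=O(\log 2d)$ groups
$$I_a=\{k+j:\ 2^{a-1}\le j<2^a\}\cap[d].$$
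Let $\bar h_a$ be the largest eigenvalue of $H$ in group $a$. Since the eigenvalues decrease, $|I_a|\bar h_a\le\tau_k$.

We can write $A_i=H^{1/2}C_iH^{1/2}$ with $\|C_i\|\le1$. Hence the $(a,b)$ block of $A_i$ has norm at most $(\bar h_a\bar h_b)^{1/2}$. Estimate the corresponding block of $A$ to error $\mu k^2/J$, with failure probability $1/(3J^2)$. If the norm bound is already below this error, return zero. By Theorem 3, each block costs
$$\tilde O\left(\frac{(|I_a||I_b|\bar h_a\bar h_b)^{1/2}}{\mu k^2}\right)=\tilde O\left(\frac{\tau_k}{\mu k^2}\right)=\tilde O(nk).$$
A $J\times J$ block matrix has norm at most $J$ times its largest block norm. After symmetrization, $\|\hat A-A\|\le\mu k^2$ with probability at least $2/3$.

On this event, $A\succeq0$ implies
$$A+\mu I\preceq P\preceq(1+2k^2)(A+\mu I).$$
Write $F=(f+\frac\mu2\|\cdot\|^2)+(\psi-\frac\mu2\|\cdot\|^2)$. In the $P$-norm, the first term is $1$-smooth and $(1+2k^2)^{-1}$-strongly convex. The second term is convex and known. The accelerated proximal gradient method therefore reaches error $\epsilon$ in $O(k\log(2\Delta/\epsilon))$ iterations (Beck, 2017, Theorem 10.42). Each iteration uses $n$ queries. ∎

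## 4 Quantum Lower Bounds

### 4.1 Quadratic finite sums

Let $C_0\ge20$ be a sufficiently large constant, fixed in Appendix B.2.

**Definition 2 (Hard instance for Problem 1).** Let $W=XX^\top$, where $X\in\mathbb R^{k\times(k+1)}$ is standard Gaussian. Independently, let $Z_1,\dots,Z_n$ be independent $k\times k$ GOE matrices with average $\bar Z$. Define
$$B_i=\frac Wn+C_0\sqrt k\,(Z_i-\bar Z),\qquad\text{so that}\quad\sum_iB_i=W.$$

The first lemma turns a small query weight on one component into a small number of queries to it.

**Lemma 3 (after Belovs and Yolcu, 2023).** *Consider a unitary algorithm making product queries to $B_1,\dots,B_n$. Let $\phi_t$ be its state before query $t$, let $\Pi_i$ project onto labels with index $i$, and put $w_i=\sum_t\|\Pi_i\phi_t\|^2$.*

*For every $i$ and $K\ge1$, there is an algorithm making $K$ queries to $B_i$ and finitely many to the other matrices. On every input, it produces the original final state, together with a fixed ancilla state, to within distance $2\sqrt{w_i/K}$.*

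The second lemma says that a noisy copy of $W$ does not help to solve a linear system.

**Lemma 4.** *Let $k\ge C_0$ and $s\ge C_0\sqrt k$. Let $W$ be as in Definition 2, and let a GOE matrix $Z$ and $g\sim N(0,I_k)$ be independent of it and of each other. An algorithm receives $g$ and $Y=W+sZ$ and makes at most $k/10$ product queries to $W$. Its finite sets of labels and outputs do not depend on $Y$. Then its output $y$ satisfies*
$$\Pr[\|Wy-g\|\le\eta]\le2k\eta+2^{-k}\qquad\text{for every }\eta>0.$$

Both lemmas are proved in Appendix B.

**Theorem 5.** *There is a constant $C$ with the following property. Let $k\in[d]$, $\epsilon\le\Delta/(Ck^2)$ and $\psi=\frac\mu2\|\cdot\|^2$. Every quantum algorithm for Problem 1 makes $\Omega(n)$ queries. If $h_k\ge Cn\mu k^2\sqrt{\log2n}$, it makes $\Omega(nk/\log2k)$ queries.*

*Proof.* Let the algorithm make $T$ queries.

*The bound $\Omega(n)$.* Set all $A_i=0$. For an odd number $n'\ge n-1$ of indices, take $b_i=\pm n\sqrt{2\mu\Delta}\,e_1$, with signs summing to $\pm1$. Set any remaining $b_i$ to zero. Then $F(0)-F^*=\Delta$, and any point with value below $F(0)$ reveals the majority sign. Finding this sign takes $\Omega(n)$ queries (Nayak and Wu, 1999). We may now assume $k\ge C_0$.

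*Embedding the hard instance.* Put $\nu=1/(200k)$. The density of $W$ is proportional to $e^{-\operatorname{tr}W/2}$ on the positive semidefinite cone (Muirhead, 1982, §3.2). Translating the cone gives $\Pr[W\succeq tI]=e^{-kt/2}$. Together with (3), this shows that with probability at least $0.97$,
$$4\nu I\preceq W\preceq9kI,\qquad\max_i\|B_i\|=O(k\sqrt{\log2n}).\tag{4}$$

Let $A_i=(n\mu/\nu)B_i$ on the top $k$-dimensional eigenspace of $H$, and let $A_i$ vanish on its orthogonal complement. On the event (4), and for large $C$, we have $\|A_i\|\le h_k$. Hence $-H\preceq A_i\preceq H$.

Take all $b_i=(\mu/\nu)c$, where $c$ lies in this eigenspace and $\mu\|c\|^2/(2\nu^2)=\Delta$. On the eigenspace,
$$F(z)=\frac\mu\nu\left(\tfrac12z^\top(W+\nu I)z-c^\top z\right),$$
so $F(0)-F^*\le\Delta$. The projection $z$ of an $\epsilon$-optimal point onto the eigenspace satisfies
$$\|(W+\nu I)z-c\|^2\le\frac\epsilon\Delta\cdot\frac{\|W+\nu I\|}\nu\|c\|^2\le\frac{\|c\|^2}{16}.$$
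Since $W+\nu I\succeq5\nu I$, this gives $\nu\|z\|\le\|c\|/4$. Therefore $\|Wz-c\|\le\|c\|/2$.

*Solving $Wy=g$.* Draw $g\sim N(0,I_k)$ and start from $y=0$. Repeatedly apply the procedure above to the rescaled residual $g-Wy$. Keep a correction only if it decreases the residual norm, which can be checked with $O(n)$ queries. On the event (4), each attempt halves the residual with probability at least $2/3$. We obtain an algorithm with $T'=O((T+n)\log k)$ product queries that achieves
$$\|Wy-g\|\le1/(10k)\tag{5}$$
with probability at least $0.9$ over the input and its own randomness. Defer its measurements to the end.

*Isolating one component.* Since $\sum_iw_i\le T'$, some $i$ has $\mathbb Ew_i\le T'/n$. Apply Lemma 3 with $K=\lceil100T'/n\rceil$. The root-mean-square state error is at most $0.2$. The new algorithm thus achieves (5) with probability at least $(\sqrt{0.9}-0.2)^2>1/2$.

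Suppose $n\ge2$, and let $\bar Z_{-i}$ be the average of the $Z_j$ with $j\ne i$. Then
$$Y:=\frac n{n-1}\sum_{j\ne i}B_j=W-C_0\sqrt k\,(Z_i-\bar Z_{-i})$$
has the form $W+sZ$ with $s\ge C_0\sqrt k$. For $j\ne i$, the deviations $B_j-Y/n=C_0\sqrt k\,(Z_j-\bar Z_{-i})$ are jointly independent of $(W,Y)$. So all these $B_j$ can be generated from $Y$ and private randomness. A query to $B_i=W-\frac{n-1}nY$ is then one product query to $W$. For $n=1$, no hint is needed.

If $K\le k/10$, Lemma 4 bounds the probability of (5) by $0.2+2^{-k}<1/2$, a contradiction. Hence $T'=\Omega(nk)$. Together with $T=\Omega(n)$, this proves the theorem. ∎

*Proof of Corollary 1.* For the upper bounds in items 1 and 3, use $k=\min\{d,\lceil(\tau/(n\mu))^{1/3}\rceil\}$, with $\tau=d\ell$ in item 3. In item 2, $\tau_k\le\ell k^{1-a}\log d$, so it suffices that $k=d$ or $k^{a+2}\ge(\kappa/n)\log d$.

For the lower bounds, use the largest $k\le d$ admitted by Theorem 5, or the bound $\Omega(n)$ if there is none. In item 1, take $H$ to have $k$ nonzero eigenvalues, all equal to $\tau/k$. ∎

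### 4.2 Batched variance reduction

**Lemma 5.** *Let $N=mq$, and let $G_{ab}$, for $a\in[m]$ and $b\in[q]$, be independent $r\times r$ standard Gaussian matrices. Suppose $\Pr[\max_{a,b}\|G_{ab}\|>\rho]\le1/2$. An algorithm makes at most $Nr/4$ queries, each depending on one $G_{ab}$ through a pair $(G_{ab}v,G_{ab}^\top v')$ specified by the label. Then its estimates $\hat S_a$ of $S_a=\sum_bG_{ab}$ satisfy*
$$\mathcal E:=\mathbb E\sum_a\|\hat S_a-S_a\|_F^2\ge\frac{mr^3}{1024\rho^2}.$$

The proof is in Appendix B.3.

**Theorem 6.** *For $d\ge2$ and $\delta$ below an absolute constant, Problem 2 requires $\tilde\Omega(\min\{\sqrt{rd}/\delta,r/\delta^2,nr\})$ queries, even when $0\preceq A_i\preceq\ell I$.*

*Proof.* By discarding columns and changing basis, assume that $r\le d/2$ and that $V$ selects the first $r$ coordinates. Put $L=\log(1/\delta)$, $\rho=6\sqrt{rL}$ and $\delta'=C'\delta L$ for a large constant $C'$. For small $\delta$ we have $\delta'\le1$. Set
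$$m=\big\lfloor\min\{d/r-1,\ n,\ \delta'^{-2}\}\big\rfloor,\qquad q=\big\lfloor\min\{n,\sqrt m/\delta'\}/m\big\rfloor,\qquad N=mq.$$
Then $m,q\ge1$ and $N\le\min\{n,\delta^{-2}\}$. Moreover,
$$Nr=\Omega\big(\min\{\sqrt{rd}/\delta',\ r/\delta'^2,\ nr\}\big).$$

Divide the first $(m+1)r$ coordinates into blocks $0,\dots,m$ of size $r$. Let $D_{ab}$ have $G_{ab}$ in block $(a,0)$, its transpose in block $(0,a)$, and zeros elsewhere. Use $\lfloor n/N\rfloor$ copies of each Hessian $\frac\ell2(I+D_{ab}/\rho)$, with no linear terms, and pad with zero functions. By (3), all Hessians lie between $0$ and $\ell I$ except with probability $\delta^4$. Block $(a,0)$ of $A$ equals $S_a$ times a known factor of at least $\ell/(4\rho N)$.

Run a $T$-query algorithm $O(L)$ times, and choose an output within $2\delta\ell$ of more than half of the outputs. On valid inputs, its error is at most $3\delta\ell$ except with probability $\delta^4$. Extract estimates $\hat S_a$ and project each onto the Frobenius ball of radius $q\rho\sqrt r$.

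Outside an event of probability $2\delta^4$,
$$\sum_a\|\hat S_a-S_a\|_F^2\le144\,\delta^2N^2\rho^2r.$$
The left side has $L^2$ norm $O(N^2\rho^2r)$. By Cauchy–Schwarz, the exceptional event contributes $O(\delta^2N^2\rho^2r)$ to its mean. Using $N\le\sqrt m/\delta'$, we get $\mathcal E=O(mr^2/(C'^2L))$.

If the total number of queries were at most $Nr/4$, Lemma 5 would give $\mathcal E=\Omega(mr^2/L)$. This is a contradiction for large $C'$. Hence $T=\Omega(Nr/L)$. ∎

## Appendix A. Proof Details for the Quantum Algorithms

*Proof of Lemma 2.* Let $S(C)$ be multiplication by $e^{\mathrm ix^\top Cx/2}$, and let $\mathcal F$ be the unitary Fourier transform. We claim that
$$S(\tan B)\,\mathcal F^{-1}S(\sin2B)\,\mathcal F\,S(\tan B)\,\phi_0=e^{\mathrm i\operatorname{tr}B}\phi_0.\tag{6}$$
Both $\mathcal F$ and $\phi_0$ are invariant under rotations. It therefore suffices to check one eigenvalue $\theta$ of $B$.

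Put $a=\tan\theta$, so that $\sin2\theta=2a/(1+a^2)$. For $\operatorname{Re}w>0$, both $\mathcal F$ and $\mathcal F^{-1}$ send $e^{-wx^2/2}$ to $w^{-1/2}e^{-x^2/(2w)}$. The five operators in (6) change $w$ as follows:
$$1\ \to\ 1-\mathrm ia\ \to\ \frac1{1-\mathrm ia}\ \to\ \frac1{1+\mathrm ia}\ \to\ 1+\mathrm ia\ \to\ 1.$$
The accumulated factor is $(1-\mathrm ia)^{-1/2}(1+\mathrm ia)^{1/2}=e^{\mathrm i\theta}$. This proves (6).

On $[-1/2,1/2]$, Taylor polynomials of degree $O(\log(2r/\eta))$ approximate $\tan\theta$ and $\sin2\theta$ to error $c\eta/r$, for any fixed $c>0$. Every intermediate state $\phi$ in (6) is a Gaussian with bounded coordinate variances. Hence
$$\|(S(C')-S(C))\phi\|\le\tfrac12\|C'-C\|\cdot\big\|\|x\|^2\phi\big\|=O(r\|C'-C\|).$$
For small $c$, substituting the polynomials changes the final state by at most $\eta$. Each resulting quadratic form is computed and uncomputed with $O(\log(2r/\eta))$ products with $B$. ∎

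## Appendix B. Proof Details for the Quantum Lower Bounds

### B.1 Isolating a component

*Proof of Lemma 3.* Absorb the queries to the other matrices into the operations between queries. Each of the $T$ remaining queries applies an oracle $O_i$ on $\Pi_i\mathcal H$ and the identity elsewhere, where $\mathcal H$ is the workspace.

Let $\mathcal K$ be the direct sum of $T$ copies of $\Pi_i\mathcal H$. Define a unitary $U$ on $\mathcal H\oplus\mathcal K$ in two steps. First apply $O_i$ on all summands of $\mathcal K$, which is one controlled query. Then run the algorithm on $\mathcal H$, replacing query $t$ by a swap of $\Pi_i\mathcal H$ with the $t$-th summand.

For $v=\bigoplus_t\Pi_i\phi_t$, induction on $t$ gives
$$U(\phi_{\rm in}\oplus v)=\phi_{\rm out}\oplus v,\qquad\|v\|^2=w_i.$$

Now take the direct sum of $K$ copies of $\mathcal H$ and one copy of $\mathcal K$. Start with $\phi_{\rm in}/\sqrt K$ in each copy of $\mathcal H$ and zero in $\mathcal K$. Apply $U$ to each copy in turn, always together with $\mathcal K$. Had $\mathcal K$ started with $v/\sqrt K$, every copy would end with $\phi_{\rm out}/\sqrt K$, and $\mathcal K$ would still hold $v/\sqrt K$. Removing this vector from the initial state and from the final state costs at most $2\|v\|/\sqrt K$. ∎

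### B.2 Linear systems with a noisy hint

*Proof of Lemma 4.* For a finite complex measure $\xi$, write $\|\xi\|$ for its total variation. Write $\hat\xi(\Lambda)=\int e^{\mathrm i\langle\Lambda,W\rangle}d\xi(W)$ for its Fourier transform. Let $\omega$ and $\gamma$ be the laws of $W$ and $Z$. Let $\omega_0$ be the law of the singular matrix $W_0=X_0X_0^\top$, where $X_0\in\mathbb R^{k\times(k-1)}$ is standard Gaussian.

**Step 1: The success probability has low rank.** For arbitrary symmetric $W$ and $Y$, let $p(W,Y)\in[0,1]$ be the probability that $\|Wy-g\|\le\eta$, averaged over $g$. If $W$ has a unit null vector $v$, success forces $|v^\top g|\le\eta$. Thus
$$p(W,Y)\le\eta\quad\text{whenever }W\text{ is singular}.\tag{7}$$

Fix $g$ and any private randomness, and let $K\le k/10$ be the number of queries. By Fact 1, the success probability is a finite sum of bounded Borel functions of $(Y,WV)$, for fixed matrices $V$ with $2K+1$ columns. The last column is the output $y$. Every linear functional of $WV$ has the form $\langle\Lambda,W\rangle$, with $\Lambda$ symmetric of rank at most $R:=4K+2\le k/2$.

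Suppose a measure $\xi$ on pairs $(W,Y)$ satisfies $\hat\xi(\Lambda,\Gamma)=0$ whenever $\operatorname{rank}\Lambda\le R$. Its pushforward to each $(Y,WV)$ has zero Fourier transform and hence vanishes. Therefore
$$\int p\,d\xi=0.\tag{8}$$

**Step 2: Minors as Fourier transforms.** For symmetric $\Theta$, put $\Sigma=(I-2\mathrm i\Theta)^{-1}$. Gaussian integration gives $\hat\omega(\Theta)=\hat\omega_0(\Theta)\det\Sigma$. For a standard Gaussian column $x$, it also gives
$$\mathbb E[xx^\top e^{\mathrm ix^\top\Theta x}]=\Sigma\,\mathbb Ee^{\mathrm ix^\top\Theta x}.$$

Let $S,S'\subseteq[k]$ have size $j\le k-1$. Expand the minor $\det(W_0)_{S,S'}$ by Cauchy–Binet. Each of the $\binom{k-1}j$ sets of columns of $X_0$ contributes $j!\det\Sigma_{S,S'}\,\hat\omega_0(\Theta)$ to the expectation below, so
$$\mathbb E\big[\det(W_0)_{S,S'}\,e^{\mathrm i\langle\Theta,W_0\rangle}\big]=\frac{(k-1)!}{(k-1-j)!}\det\Sigma_{S,S'}\;\hat\omega_0(\Theta).\tag{9}$$
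We have $|\det(W_0)_{S,S'}|^2\le\det(W_0)_{S,S}\det(W_0)_{S',S'}$. By Cauchy–Schwarz and (9) at $\Theta=0$, the function $\det\Sigma_{S,S'}\,\hat\omega_0$ is the transform of a measure of variation at most $1$. This also holds for $j=k$, when the measure is $\omega$.

By Jacobi's complementary minor identity, any minor of $\Sigma^{-1}$ times $\hat\omega$ is one of these functions, up to sign. A $j\times j$ minor of $2\mathrm i\Theta=I-\Sigma^{-1}$ is a signed sum of at most $2^j$ minors of $\Sigma^{-1}$. We conclude:

**(a)** A $j\times j$ minor of $2\mathrm i\Theta$, times $\hat\omega(\Theta)$, is the transform of a measure of variation at most $2^j$.

Let $Z'$ be an independent copy of $Z$. For any polynomial $h$, Gaussian integration gives
$$h(\mathrm i\Theta)\hat\gamma(\Theta)=\mathbb E\big[h(Z+\mathrm iZ')e^{\mathrm i\langle\Theta,Z\rangle}\big].$$
By (3), $\mathbb E\|Z+\mathrm iZ'\|^j\le(C_1\sqrt k)^j$ for $j\le k$ and an absolute constant $C_1$. Therefore:

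**(b)** A $j\times j$ minor of $\mathrm i\Theta$, times $\hat\gamma(\Theta)$, is the transform of a measure of variation at most $(C_1\sqrt k)^j$.

**Step 3: Interpolation.** For $u\in\mathbb C$, define a measure $\xi_u$ on $(W,Y)$ by
$$\hat\xi_u(\Lambda,\Gamma)=\det\big(2\mathrm i(u\Lambda+\Gamma)\big)\;\hat\omega(\Lambda+\Gamma)\,\hat\gamma(s\Gamma).$$
In the coordinates $(W,Z)$ the frequencies are $\Theta_1=\Lambda+\Gamma$ and $\Theta_2=s\Gamma$, and
$$u\Lambda+\Gamma=u\Theta_1+\frac{1-u}s\Theta_2.$$
Expand the determinant of this sum into products of complementary minors. By (a) and (b), $\xi_u$ exists, is a polynomial in $u$ with finite measures as coefficients, and satisfies
$$\|\xi_u\|\le\sum_{j=0}^k\binom kj^2(2|u|)^j\left(\frac{2|1-u|C_1\sqrt k}s\right)^{k-j}\le\left(4|u|+\frac{4|1-u|C_1\sqrt k}s\right)^k .$$
Take $C_0\ge800C_1$. Then $\|\xi_u\|\le20^{-k}$ on the circle $|u|=1/100$.

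When $\operatorname{rank}\Lambda\le R$, the polynomial $\det(u\Lambda+\Gamma)$ has degree at most $R$ in $u$. So (8) applies to the coefficient of $u^j$ in $\xi_u$ for every $j>R$. It follows that $Q(u)=\int p\,d\xi_u$ has degree at most $R$. The maximum principle for $u^{-R}Q(u)$ outside the circle gives
$$|Q(1)|\le100^{R}\,20^{-k}\le2^{-k}.\tag{10}$$

**Step 4: The measure at $u=1$.** Let $e_j(\cdot)$ denote the sum of the principal $j\times j$ minors. With $\Sigma=(I-2\mathrm i\Theta_1)^{-1}$,
$$\det(2\mathrm i\Theta_1)\,\hat\omega=\det(\Sigma-I)\,\hat\omega_0=\hat\omega-\sum_{j=0}^{k-1}(-1)^{k-1-j}e_j(\Sigma)\,\hat\omega_0.$$
By (9), $\xi_1=(\omega-\mathcal L\,\omega_0)\otimes\gamma$ in the coordinates $(W,Z)$, where
$$\mathcal L(W_0)=\sum_{j=0}^{k-1}(-1)^{k-1-j}\frac{(k-1-j)!}{(k-1)!}e_j(W_0)=\frac1{(k-1)!}\int_0^\infty e^{-t}\prod_{l=1}^{k-1}(\lambda_l-t)\,dt.$$
Here $\lambda_1,\dots,\lambda_{k-1}$ are the nonzero eigenvalues of $W_0$. Their joint density is proportional to $\prod_le^{-\lambda_l/2}\prod_{l<l'}|\lambda_l-\lambda_{l'}|$ (Muirhead, 1982, §3.2).

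Let $\mathcal I_m$ be the integral of this expression in $m$ nonnegative variables. Bounding $e^{-t}$ by $e^{-t/2}$ gives
$$\mathbb E|\mathcal L|\le\frac{\mathcal I_k}{(k-1)!\,\mathcal I_{k-1}}.$$
In $\mathcal I_k$, isolate the smallest variable $t$ and subtract it from the others. This yields
$$\mathcal I_k=k\int_0^\infty e^{-kt/2}dt\cdot\mathcal I_{k-1}\,\mathbb E\prod_{l=1}^{k-1}\lambda_l=2\,k!\,\mathcal I_{k-1},$$
because $\mathbb E\,e_{k-1}(W_0)=k!$ by (9). Hence $\mathbb E|\mathcal L|\le2k$.

By (7) and (10), the success probability is at most
$$|Q(1)|+\eta\,\mathbb E|\mathcal L|\le2^{-k}+2k\eta.\qquad∎$$

### B.3 An uncertainty inequality for sums of matrices

*Proof of Lemma 5.* Let $\chi(G)$ be the final unit state on input $G=(G_{ab})$, with measurements deferred. Let $\alpha(G)$ be the square root of the Gaussian density, and put $\Psi=\alpha\chi$. In this proof, hats denote the unitary Fourier transform in $G$, with dual variables $\Lambda=(\Lambda_{ab})$. The function $\pi(\Lambda)=\|\hat\Psi(\Lambda)\|^2$ is a probability density.

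**Most singular values are small.** Let $\Omega$ be the set of $\Lambda$ for which at most $Nr/2$ of the $Nr$ singular values exceed $\rho$. We claim that $\pi(\Omega)\ge1/2$.

Define $\alpha'$ by restricting $\hat\alpha$ to $\mathcal B=\{\max_{a,b}\|\Lambda_{ab}\|\le\rho\}$. The density $|\hat\alpha|^2$ is that of $G/2$, and $\|\chi(G)\|=1$ pointwise. Therefore
$$\|\Psi-\alpha'\chi\|^2=\|\alpha-\alpha'\|^2\le1/2.$$

As in Fact 1, $\chi$ is a finite sum of bounded functions, each depending only on the projection of $G$ onto some subspace $E$. A query contributes rank at most two, so every element of $E$ satisfies $\sum_{a,b}\operatorname{rank}\Lambda_{ab}\le Nr/2$. Multiplication by such a function commutes with the partial Fourier transform along $E^\perp$. Its product with $\alpha'$ therefore has Fourier support in $\mathcal B+E\subseteq\Omega$. So $\widehat{\alpha'\chi}$ vanishes outside $\Omega$, which proves the claim.

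**A clipped vector field.** Let $\Phi$ be the Frobenius projection onto the operator-norm ball of radius $2\rho$. It clips singular values at $2\rho$, so $\|\Phi\|_F\le2\rho\sqrt r$. As a projection onto a convex set, it is Lipschitz, and its Jacobian is positive semidefinite almost everywhere.

Suppose a matrix has $z$ singular values at most $\rho$. The Jacobian of $\Phi$ there acts as the identity on the corresponding $z\times z$ block, so $\operatorname{div}\Phi\ge z^2$. On $\Omega$, the values of $z$ average at least $r/2$ over the $N$ matrices. By convexity,
$$\sum_{a,b}\operatorname{div}\Phi(\Lambda_{ab})\ge Nr^2/4\quad\text{almost everywhere on }\Omega.$$
Put $\Phi_a=\frac1q\sum_b\Phi(\Lambda_{ab})$ and $\nabla_a=\sum_b\nabla_{\Lambda_{ab}}$. Then
$$\int\pi\sum_a\nabla_a\cdot\Phi_a=\frac1q\int\pi\sum_{a,b}\operatorname{div}\Phi(\Lambda_{ab})\ge\frac{mr^2}8.\tag{11}$$

**Integration by parts.** Decompose $\Psi$ orthogonally into parts $\Psi_y$ according to the output $y$, and let $y_a$ be the corresponding estimate of $S_a$. Since $\|G\|_F\Psi\in L^2$, each $\hat\Psi_y$ has square-integrable first derivatives. With the kernel $e^{-\mathrm i\langle\Lambda,G\rangle}$, Plancherel's theorem gives
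$$\mathcal E=\sum_{y,a}\big\|(\nabla_a+\mathrm iy_a)\hat\Psi_y\big\|_{L^2}^2 .$$
Because each $y_a$ is real, we also have, entrywise,
$$\nabla_a\pi=2\operatorname{Re}\sum_y\big\langle\hat\Psi_y,(\nabla_a+\mathrm iy_a)\hat\Psi_y\big\rangle .$$
The fields $\Phi_a$ are bounded and Lipschitz, so we may integrate by parts in (11). Cauchy–Schwarz then gives
$$\frac{mr^2}8\le2\sqrt{\mathcal E}\,\sup_\Lambda\Big(\sum_a\|\Phi_a\|_F^2\Big)^{1/2}\le4\rho\sqrt{mr\,\mathcal E}.$$
Squaring and rearranging proves the lemma. ∎
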